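# A Comparison of Two Contraction Methods for Nonmonotone Linear Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Wang and Yang compared two classes of projection-contraction methods with the same predictor, step size and cost. They showed that the second class has the better guaranteed progress on monotone problems. We ask whether the two methods for linear variational inequalities solve the same problems once monotonicity is dropped, and we show that they do not. If the data are multiplied by a sufficiently large number $\beta$, the second method, with its original step size and any relaxation factor in $(0,2)$, converges globally and linearly for every Cartesian P-matrix over any product of closed convex sets. The first method fails on one fixed P-matrix problem, from suitable starting points, for every $\beta$ and every relaxation factor. We then consider solvable polyhedral problems with an arbitrary matrix and put a cap on the step size. The second method satisfies an exponential error estimate, uniformly for large $\beta$ and bounded sets of starting points, if and only if every stationary point of the gap function is a solution. On boxes this singles out exactly the row sufficient matrices.

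*Mathematics subject classification:* 65K10, 90C26, 90C33.

*Key words:* Nonmonotone variational inequalities, Contraction methods, P-matrices, Row sufficient matrices.

## 1. Introduction

Given a nonempty closed convex set $\Omega\subset\mathbb R^n$ and an affine mapping $F(u)=Mu+q$, the linear variational inequality $\mathrm{LVI}(\Omega,M,q)$ asks for $u^*\in\Omega$ with
$$(u-u^*)^TF(u^*)\ge0,\qquad\forall\,u\in\Omega.\tag{1.1}$$
Its solution set $\Omega^*$ is unchanged if $F$ is multiplied by $\beta>0$. For the problem scaled in this way, the projection-contraction methods of [9–11, 19] compute
$$\tilde u=P_\Omega[u-\beta F(u)],\qquad e=u-\tilde u,\tag{1.2}$$
and correct $u$ along one of the directions
$$d_1=(I+\beta M^T)e,\qquad d_2=\beta\,(M^Te+F(u)).\tag{1.3}$$
For positive semidefinite $M$, He, Wang and Yang [12] showed that one step size serves both directions, and that the guaranteed decrease of $\|u-u^*\|^2$ is at least as large for $d_2$ as for $d_1$.

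That comparison concerns speed on problems which both methods solve. Here we ask *whether the second method also solves more problems, and if so, which ones.* The answer has three parts.

1. Let $\Omega$ be a product of closed convex sets and $M$ a Cartesian P-matrix. For all $\beta$ above an explicit threshold, the unmodified second method converges linearly from every starting point (Theorem 5.1). This covers every linear complementarity problem with a P-matrix.
2. Let $\Omega$ be polyhedral, $\Omega^*\neq\emptyset$, and let the step size be capped. An exponential estimate, uniform for large $\beta$, holds exactly when the gap function has no stationary point outside $\Omega^*$ (Theorem 5.2). Here the threshold for $\beta$ depends on the problem and on a bound for the initial error. The estimate holds for all solvable box-constrained problems with matrix $M$ if and only if $M$ is row sufficient (Corollary 5.1).
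3. There is a P-matrix problem on which the first method has nonconvergent orbits for every $\beta$ and every relaxation factor (Theorem 5.3).

Convergence results for methods of this kind without monotonicity usually assume a Minty condition, or a weak Minty condition with a restricted parameter [1, 16]. These conditions do not cover all P-matrices. For complementarity problems with a P-matrix, Alcantara and Lee [2] proved global convergence, with local linear rates, of different projection methods applied to a feasibility reformulation.

Cottle, Pang and Venkateswaran [5] introduced row sufficient matrices. They showed that these are the matrices for which the KKT points of the natural quadratic program always solve the complementarity problem, and our sign argument for boxes is theirs. Pang [15] gave descent methods for this class which solve a subproblem in each iteration. Linear rates for nonconvex quadratic programs are known when subproblems over the feasible polyhedron can be solved [14], and for a primal-dual method on bounded polyhedra [20]. On a box, the method studied here needs only two matrix-vector products and two clippings per iteration. We assume no boundedness, uniqueness or strict complementarity. We know of no published method of this cost that is proved linearly convergent on all solvable row sufficient problems.

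The vector $(d_2-e)/\beta$ is the gradient of Fukushima's regularized gap function [8]. Zhao, Zhu and Zhang [21] proved local linear convergence of gradient projection on that function under error bounds, and globalized it by a homotopy. Descent arguments do not apply directly here, since the step size of [12] uses no line search and can be far longer than a safe gradient step. We show instead that the second method is still a contraction, but towards a proximal point of the gap function. The use of a Moreau envelope as the potential for a weakly convex problem comes from Davis and Drusvyatskiy [6].

Section 2 collects preliminaries. Section 3 states the methods and two criteria, and Section 4 analyzes the second method under these criteria. Section 5 verifies the criteria and gives the counterexample. Section 6 concludes.

## 2. Preliminaries

All norms are Euclidean. We assume $\Omega^*\ne\emptyset$ and write $\delta(u)=\operatorname{dist}(u,\Omega^*)$. Since the scale of $F$ is carried by $\beta$, we normalize $\|M\|\le1$. The normal cone, indicator function and support function of $\Omega$ are denoted by $N_\Omega$, $\iota_\Omega$ and $\sigma_\Omega$. A *box* is a product of nonempty closed intervals, bounded or not. If $u^+=P_\Omega[u-d]$, then $(u-d-u^+)^T(z-u^+)\le0$ for $z\in\Omega$, that is,
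$$\|u^+-z\|^2\le\|u-z\|^2-\|u^+-u\|^2-2(u^+-z)^Td.\tag{2.1}$$

We use three published results.

**(H)** [13] For each matrix $B$ there is a constant $H$ such that $\operatorname{dist}(x,\{y:By\le c\})\le H\|(Bx-c)_+\|$ for all $x$ and all $c$ for which the set is nonempty.

**(R)** [17] Let the graph of $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$ be a finite union of polyhedra, with $\Gamma^{-1}(0)\neq\emptyset$. Then there are $\epsilon_0,\lambda_0>0$ such that $\operatorname{dist}(z,\Gamma^{-1}(0))\le\lambda_0\|p\|$ whenever $p\in\Gamma(z)$ and $\|p\|\le\epsilon_0$.

**(C)** Let $g_1,g_2$ be proper convex functions. Then $\partial(g_1+g_2\circ B)(z)=\partial g_1(z)+B^T\partial g_2(Bz)$ if both are polyhedral and the sum is proper [18, Theorems 23.8 and 23.9], or if $0\in\operatorname{int}(\operatorname{dom}g_2-B\operatorname{dom}g_1)$ [4, Theorem 3.3.5].

**Definition 2.1 (Gap Function [3]).** *For $x\in\Omega$ and $w\in\mathbb R^n$, let*
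$$\psi(x,w)=\sup_{y\in\Omega}(x-y)^Tw,\qquad f(x)=\psi(x,F(x)),$$
*and let $f=+\infty$ outside $\Omega$.*

Both functions are nonnegative, and $f$ vanishes exactly on $\Omega^*$. We have $f(x)=x^TF(x)+f_0(x)$, where $f_0=\iota_\Omega+\sigma_\Omega\circ(-F)$ is closed, proper and convex. Put $\partial f(z)=F(z)+M^Tz+\partial f_0(z)$, and call $z$ *stationary* if $0\in\partial f(z)$. Every solution is stationary. Since $\|M\|\le1$, a stationary point $z$ satisfies
$$f(x)\ge f(z)-\|x-z\|^2,\qquad\forall\,x.\tag{2.2}$$

**Lemma 2.1.** *Suppose that $\Omega$ is polyhedral, or that $\mathrm{LVI}(\Omega,M,q')$ is solvable for every $q'$. Then $p\in\partial f(z)$ if and only if there is $y\in\Omega$ such that, with $v=z-y$,*
$$-F(z)\in N_\Omega(y),\qquad p-F(z)-M^Tv\in N_\Omega(z).\tag{2.3}$$
*In this case $f(z)=v^TF(z)$. If $\Omega=\prod_j\Omega_j$, then in each block*
$$v_j^TF_j(z)\ge0,\qquad v_j^T(M^Tv)_j\le v_j^Tp_j-v_j^TF_j(z).\tag{2.4}$$

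*Proof.* Apply (C) with $g_1=\iota_\Omega$, $g_2=\sigma_\Omega(\cdot-q)$ and $B=-M$. In the second case its hypothesis holds because a solution $x$ for $q'$ has $-(Mx+q')\in\operatorname{dom}\sigma_\Omega$, so that $\operatorname{dom}\sigma_\Omega+q+M\Omega=\mathbb R^n$. The relation $y\in\partial\sigma_\Omega(-F(z))$ means $-F(z)\in N_\Omega(y)$. This gives (2.3) and the value of $f(z)$. Testing the first inclusion of (2.3) at $z_j$ and the second at $y_j$ gives (2.4). □

**Definition 2.2 (Target Point).** *The target point $\hat u$ of $u$ is the unique minimizer in the strongly convex problem*
$$\Psi(u)=\min_z\{f(z)+2\|z-u\|^2\}.$$
*We write $r(u)=\|u-\hat u\|$.*

The target point is used only in the analysis. From the definition,
$$4(u-\hat u)\in\partial f(\hat u),\qquad 2r(u)^2\le\Psi(u)\le2\delta(u)^2.\tag{2.5}$$

## 3. Two Contraction Methods and Two Criteria

Fix $\gamma\in(0,2)$ and put $\nu=1-\sqrt{\gamma/2}\in(0,1)$. Both methods start from $u^0\in\Omega$ and evaluate (1.2) and (1.3) at $u^k$.

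**Algorithm I.** $\quad u^{k+1}=P_\Omega[u^k-\alpha_kd_1]$.

**Algorithm II.** $\quad u^{k+1}=P_\Omega[u^k-\alpha_kd_2]$.

The *standard step* is
$$\alpha=\gamma\alpha^*,\qquad\alpha^*=\|e\|^2/\|d_1\|^2.\tag{3.1}$$
With this step, the two methods are Algorithms 5.1 and 5.2 of [12] with $G=I$, applied to $(\beta M,\beta q)$. If $e=0$, the iterate is a solution and does not move; we then set $\alpha^*=(1+\beta)^{-2}$.

For general $M$ we use the *capped step*
$$\alpha=\gamma\min\{\alpha^*,\beta^{-3/2}\},\tag{3.2}$$
where $\alpha^*=+\infty$ if $d_1=0\ne e$. If $M$ is nonsingular, then $\alpha^*=O(\beta^{-2})$ uniformly in $u$, so the two rules coincide for large $\beta$.

Put $t_k=\beta\alpha_k$ and $T_k=t_0+\dots+t_{k-1}$. Since $\alpha^*\ge(1+\beta)^{-2}$, both rules give
$$t_k\ge\frac{\gamma}{4\beta},\qquad T_k\ge\frac{\gamma k}{4\beta}\qquad(\beta\ge1).\tag{3.3}$$

Two criteria will take the place of monotonicity.

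**Criterion 3.1.** *There are $H\ge1$ and $K\ge0$ with the following property. If $x\in\Omega$, $\psi(x,w)<\infty$ and $\eta=\|F(x)-w\|$, then some $x'\in\Omega$ satisfies*
$$\|x'-x\|\le H\eta,\qquad f(x')\le\psi(x,w)+K\eta\,\delta(x).$$

**Criterion 3.2.** *For each $R>0$ there is $\lambda\ge1$ such that $\delta(u)\le\lambda\,r(u)$ whenever $\Psi(u)\le2R^2$.*

## 4. The Main Results

Consider one step of Algorithm II from $u\in\Omega$ to $u^+$, with a finite step size $0<\alpha\le\gamma\alpha^*$. Set $t=\beta\alpha$, $\Delta=u^+-u$ and
$$w=F(u)-\frac e\beta,\qquad E=\Big(\frac{\|\Delta\|^2}{2t}+\frac{\|e\|^2}{\beta}\Big)^{1/2},\qquad\varepsilon=\Big(2t+\frac1\beta\Big)^{1/2}.$$
The first result extends the computation in [12, Theorem 4.2] to arbitrary matrices and to reference points that are not solutions.

**Theorem 4.1.** *For every $z$ with $f(z)<\infty$,*
$$\|u^+-z\|^2\le(1+2t)\|u-z\|^2+2t\,[\,f(z)-\psi(u^+,w)-\nu E^2\,].\tag{4.1}$$

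*Proof.* Let $a=d_1/\beta$ and $D=d_2/\beta=a+w$. Since $M(u-z)=F(u)-F(z)$,
$$\begin{aligned}(u-z)^TD&=e^TF(u)-(z-\tilde u)^TF(z)+(u-z)^TM(u-z)\\&\ge e^TF(u)-f(z)-\|u-z\|^2.\end{aligned}$$
By (1.2), $-w\in N_\Omega(\tilde u)$, so $\psi(u^+,w)=(u^+-\tilde u)^Tw=(\Delta+e)^Tw$. Hence
$$\Delta^TD+e^TF(u)=\Delta^Ta+\psi(u^+,w)+\|e\|^2/\beta.$$
Inserting both relations in (2.1) with $d=tD$ gives
$$\|u^+-z\|^2\le(1+2t)\|u-z\|^2+2t\,[\,f(z)-\psi(u^+,w)-E^2-\Delta^Ta\,].$$
The condition $\alpha\le\gamma\alpha^*$ gives $t\|a\|^2\le\gamma\|e\|^2/\beta$. Therefore
$$|\Delta^Ta|\le\sqrt{2\gamma}\,\frac{\|\Delta\|}{\sqrt{2t}}\,\frac{\|e\|}{\sqrt\beta}\le\sqrt{\gamma/2}\;E^2,$$
and (4.1) follows. □

**Remark 4.1.** In the monotone case the term $\psi(u^+,w)$ may be discarded. Here it is essential, because it offsets $f(z)$ when $z$ is not a solution.

Taking $z$ to be a solution nearest to $u$, we obtain
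$$\delta(u^+)\le\sqrt{1+2t}\,\delta(u),\qquad\|\Delta\|\le(1+\sqrt{1+2t})\,\delta(u).\tag{4.2}$$
Next, $\|F(u^+)-w\|\le\|\Delta\|+\|e\|/\beta\le\varepsilon E$ by the Cauchy–Schwarz inequality. Suppose that $t\le1$ and that Criterion 3.1 holds. Apply it to $(u^+,w)$ and use (4.1) and (4.2). This gives a point $x'$ such that
$$\|x'-u\|\le2H\varepsilon E\tag{4.3}$$
and, for every $z$ with $f(z)<\infty$,
$$\|u^+-z\|^2\le(1+2t)\|u-z\|^2+2t\,[\,f(z)-f(x')+2K\varepsilon E\,\delta(u)-\nu E^2\,].\tag{4.4}$$

**Theorem 4.2.** *Assume Criteria 3.1 and 3.2. Let $\delta(u^0)\le R$, and let $\lambda$ correspond to $R$. Suppose that the steps (3.1) or (3.2) of Algorithm II satisfy*
$$(8H^2+2K^2\lambda^2)(2t_k+1/\beta)\le\nu\qquad\text{for all }k.\tag{4.5}$$
*Then*
$$\|u^{k+1}-\hat u^k\|^2\le(1-t_k)\|u^k-\hat u^k\|^2,\qquad\Psi(u^{k+1})\le\Psi(u^k)-2t_kr(u^k)^2,\tag{4.6}$$
$$\delta(u^k)\le\lambda\exp\big(-T_k/(2\lambda^2)\big)\,\delta(u^0),\tag{4.7}$$
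*and $\{u^k\}$ converges R-linearly to a solution.*

*Proof.* Condition (4.5) forces $t_k\le1$ and $\beta\ge1$. Suppose that $u=u^k$ has $\Psi(u)\le2R^2$, which is true for $k=0$ by (2.5). Write $r=r(u)$. The minimality of $\hat u$ and (4.3) give
$$f(\hat u)-f(x')\le2\|x'-u\|^2-2r^2\le8H^2\varepsilon^2E^2-2r^2.$$
Criterion 3.2 gives
$$2K\varepsilon E\,\delta(u)\le2K\lambda\varepsilon Er\le\tfrac12r^2+2K^2\lambda^2\varepsilon^2E^2.$$
By (4.5), the bracket in (4.4) with $z=\hat u$ is at most $-\frac32r^2$. This proves the first inequality of (4.6). The second follows from $\Psi(u^+)\le f(\hat u)+2\|u^+-\hat u\|^2$. In particular $\Psi(u^+)\le2R^2$, so (4.6) holds for all $k$ by induction.

Along the sequence we have
$$\Psi\le2\delta^2\le2\lambda^2r^2\le\lambda^2\Psi.\tag{4.8}$$
Thus $\Psi(u^{k+1})\le(1-t_k/\lambda^2)\Psi(u^k)$, and (4.8) yields (4.7). By (3.3), (4.2) and (4.7), the steps $\|u^{k+1}-u^k\|$ are bounded by a decreasing geometric sequence. The limit lies in the closed set $\Omega^*$. □

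For the capped step, $t_k\le2\beta^{-1/2}$, so
$$\varepsilon^2\le5\beta^{-1/2}\qquad(\beta\ge1).\tag{4.9}$$
Hence (4.5) holds for all large $\beta$. The next result shows that stationary points outside $\Omega^*$ rule out an estimate like (4.7).

**Theorem 4.3.** *Assume Criterion 3.1, and let $z$ be a stationary point of $f$. Start Algorithm II with the capped step at $u^0=z$. Then for each $T>0$,*
$$\max\{\|u^k-z\|:T_k\le T\}\to0\qquad\text{as }\beta\to\infty.$$

*Proof.* Put $\rho_k=\|u^k-z\|$ and $\omega=20K^2/(\nu\sqrt\beta)$. Take $\beta$ so large that $\omega\le1$ and $8H^2\varepsilon^2\le\nu/2$ at every step. By (2.2) and (4.3),
$$f(z)-f(x')\le\|x'-z\|^2\le2\rho_k^2+\tfrac\nu2E^2.$$
By (4.9) and $\delta(u^k)\le\rho_k+\delta(z)$,
$$2K\varepsilon E\,\delta(u^k)-\tfrac\nu2E^2\le2K^2\varepsilon^2\delta(u^k)^2/\nu\le\omega\,(\rho_k^2+\delta(z)^2).$$
Now (4.4) gives $\rho_{k+1}^2\le(1+8t_k)\rho_k^2+2t_k\omega\,\delta(z)^2$. Since $\rho_0=0$, we get $\rho_k^2\le\frac\omega4\delta(z)^2\exp(8T_k)$. Finally, $\omega\to0$ as $\beta\to\infty$. □

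## 5. Applications to Some Nonmonotone Problems

### 5.1. Problems with a Cartesian P-matrix

Let $\Omega=\prod_j\Omega_j$ with arbitrary nonempty closed convex blocks. We call $M$ a *Cartesian P-matrix with modulus* $m\in(0,1]$ if
$$\max_jx_j^T(Mx)_j\ge m\|x\|^2,\qquad\max_jx_j^T(M^Tx)_j\ge m\|x\|^2,\qquad\forall\,x.\tag{5.1}$$
For one-dimensional blocks, such an $m$ exists exactly when $M$ is a P-matrix, that is, when all its principal minors are positive. The following lemma is a variant of a standard fact [7, Section 3.5].

**Lemma 5.1.** *Assume (5.1), and let $g(x)=\sum_jg_j(x_j)$ with each $g_j$ closed, proper and convex. For each $q'$, the inclusion $0\in Mx+q'+\partial g(x)$ has a unique solution, which is $m^{-1}$-Lipschitz in $q'$.*

*Proof.* Let $\xi$ be the difference of solutions for $q'$ and $q''$. Then $\xi_j^T(M\xi+q'-q'')_j\le0$ for all $j$, so $m\|\xi\|\le\|q'-q''\|$.

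For existence, put $M_s=(1-s)I+sM$ for $s\in[0,1]$. If $\|x\|=1$ and $x_j^T(Mx)_j\ge m$, then $\|x_j\|\ge m$, and hence $x_j^T(M_sx)_j\ge m^2$. So the solution map $S_s$ for $M_s$ is $m^{-2}$-Lipschitz on its domain. The map $S_0$ is given by the proximal mapping of $g$ and is defined everywhere. If $S_s$ is defined everywhere and $|s'-s|\le m^2/4$, then $x\mapsto S_s(q'+(M_{s'}-M_s)x)$ is a contraction. Its fixed point is $S_{s'}(q')$. Finitely many such steps reach $s=1$. □

**Theorem 5.1.** *Assume (5.1) and let $\beta\ge136/(\nu m^4)$. For every $q$ and every $u^0\in\Omega$, Algorithm II with the standard step satisfies*
$$\|u^k-u^*\|\le\frac9{m^2}\exp\Big(-\frac{\gamma m^2k}{136\,\beta}\Big)\|u^0-u^*\|,$$
*where $u^*$ is the unique solution of (1.1).*

*Proof.* Lemma 5.1 with $g=\iota_\Omega$ gives a unique solution for every $q$.

*Criterion 3.1.* Given $(x,w)$, define
$$g(y)=\iota_\Omega(y)+\sum_j\max\{0,(x_j-y_j)^Tw_j\}.$$
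Since $\Omega$ is a product, $0\le g\le\psi(x,w)$ on $\Omega$. Also $-w\in\partial g(x)$, so $x$ solves the inclusion of Lemma 5.1 for $q'=w-Mx$. Let $x'$ solve it for $q'=q$. Then $\|x'-x\|\le\eta/m$, and
$$(x'-y)^TF(x')\le g(y)-g(x')\le\psi(x,w),\qquad\forall\,y\in\Omega.$$
Thus the criterion holds with $H=1/m$ and $K=0$.

*Criterion 3.2.* Apply Lemma 2.1 with $z=\hat u$ and $p=4(u-\hat u)$, and write $r=r(u)$. By (2.4) and (5.1), $\|v\|\le4r/m$. The point $y$ solves $\mathrm{LVI}(\Omega,M,q+Mv)$, so $\|y-u^*\|\le4r/m^2$. Hence
$$\delta(u)\le r+4r/m+4r/m^2\le9r/m^2,$$
and $\lambda=9/m^2$ serves for every $R$. Summing (2.4) also gives $f(\hat u)\le v^Tp-v^TMv\le32r^2/m^2$. Therefore
$$\Psi(u)\le34\,r(u)^2/m^2.\tag{5.2}$$

*The step size.* By (5.1), $\|M^Te\|\ge m\|e\|$. As $\beta\ge2/m$, we have $\|d_1\|\ge\beta m\|e\|/2$ and $t_k\le8/(\beta m^2)$. The left side of (4.5) is then at most $136/(\beta m^4)\le\nu$.

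By (4.6) and (5.2), $\Psi(u^k)\le\exp(-m^2T_k/17)\Psi(u^0)$. The assertion follows from (4.8) and (3.3). □

### 5.2. Polyhedral problems and row sufficient matrices

**Lemma 5.2.** *If $\Omega$ is polyhedral, Criterion 3.1 holds for every $M$.*

*Proof.* Write $\Omega=\{x:Ax\ge b\}$. By linear programming duality,
$$\psi(x,w)=\min\{\mu^T(Ax-b):A^T\mu=w,\ \mu\ge0\}.$$
Let $\mu$ attain this minimum, and put $s=Ax-b$. Let $u^*$ be a solution nearest to $x$. Define $\mu^*,s^*$ in the same way for the pair $(u^*,F(u^*))$, so that $\mu^{*T}s^*=0$. Then
$$\mu^Ts=(x-u^*)^T(w-F(u^*))+\mu^{*T}s+\mu^Ts^*.\tag{5.3}$$

Consider the following linear system in $(x',\mu')$, where $s'=Ax'-b$. We require $F(x')=A^T\mu'$. We also require each coordinate of $(x',s',\mu')$ to lie between the corresponding coordinates of $(u^*,s^*,\mu^*)$ and $(x,s,\mu)$. The coefficient matrix depends only on $M$ and $A$. The pair $(u^*,\mu^*)$ solves the system, and $(x,\mu)$ violates only the equation, by $\eta$. By (H), there is a solution with $\|x'-x\|\le H\eta$, where $H=H(M,A)\ge1$.

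This solution has $s',\mu'\ge0$ and $\|x'-u^*\|\le\delta(x)$. If $\mu_i^*>0$, then $s_i^*=0$, so $s_i'\le s_i$. Thus $\mu^{*T}s'\le\mu^{*T}s$, and likewise $\mu'^Ts^*\le\mu^Ts^*$. Moreover $f(x')\le\mu'^Ts'$. Subtracting (5.3) from the same identity for $(x',F(x'))$ gives
$$\begin{aligned}f(x')-\psi(x,w)&\le(x'-u^*)^TM(x'-u^*)-(x-u^*)^TM(x-u^*)\\&\qquad+(x-u^*)^T(F(x)-w)\\&\le(2H+1)\,\eta\,\delta(x).\end{aligned}$$
So the criterion holds with $K=2H+1$. □

**Theorem 5.2.** *Let $\Omega$ be polyhedral, $M$ arbitrary and $\Omega^*\ne\emptyset$. For Algorithm II with the capped step, the following statements are equivalent.*

*(a) Every stationary point of $f$ belongs to $\Omega^*$.*

*(b) For each $R>0$ there are $\beta_0\ge1$ and $C,c>0$ such that*
$$\delta(u^k)\le C\exp(-cT_k)\,\delta(u^0),\qquad k\ge0,$$
*for all $\beta\ge\beta_0$ and all $u^0\in\Omega$ with $\delta(u^0)\le R$.*

*In (b), the iterates converge R-linearly to a solution. If $M$ is nonsingular, the theorem also holds for the standard step.*

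*Proof.* Assume (a). By Lemma 5.2, Theorem 4.2 and (4.9), it suffices to verify Criterion 3.2. By (2.3), the graph of $\partial f$ is a finite union of polyhedra. Let $\epsilon_0,\lambda_0$ be given by (R). Let $\Psi(u)\le2R^2$ and $r=r(u)$.

If $4r\le\epsilon_0$, then (2.5) gives $\delta(u)\le r+\delta(\hat u)\le(1+4\lambda_0)r$.

If $4r>\epsilon_0$, let $z$ minimize the coercive lower semicontinuous function $f+\epsilon_0\|\cdot-\hat u\|$. Then $\|z-\hat u\|\le f(\hat u)/\epsilon_0\le2R^2/\epsilon_0$, and $\partial f(z)$ contains a vector of norm at most $\epsilon_0$. Hence
$$\delta(u)\le r+2R^2/\epsilon_0+\lambda_0\epsilon_0\le(1+8R^2/\epsilon_0^2+4\lambda_0)\,r.$$
This proves (b). R-linear convergence follows from (b), (3.3) and (4.2).

Conversely, suppose that (b) holds and that $z\notin\Omega^*$ is stationary. Take $u^0=z$, $R=\delta(z)$, and $T>0$ with $C\exp(-cT)<1/2$. For large $\beta$ we have $\gamma/(4\beta)\le t_k\le1$, so some $k$ has $T\le T_k\le T+1$. For this $k$, (b) gives $\delta(u^k)<\delta(z)/2$. Theorem 4.3 gives $\|u^k-z\|<\delta(z)/2$ when $\beta$ is large, which is a contradiction.

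The last assertion holds because (3.1) and (3.2) coincide for large $\beta$ when $M$ is nonsingular. □

A matrix $M$ is *row sufficient* [5] if the inequalities $v_i(M^Tv)_i\le0$ for all $i$ imply that all these products vanish.

**Corollary 5.1.** *The matrix $M$ is row sufficient if and only if statement (b) holds for every box $\Omega$ and every $q$ with $\Omega^*\neq\emptyset$.*

*Proof.* Let $M$ be row sufficient and $z$ stationary. By (2.4), $v_i(M^Tv)_i\le-v_iF_i(z)\le0$ for all $i$. All these numbers therefore vanish, and $f(z)=0$.

If $M$ is not row sufficient, choose $v$ with $v_i(M^Tv)_i\le0$ for all $i$ and $v^TMv<0$. Let $\Omega_i$ be the segment between $0$ and $v_i$, and let $q=-(M+M^T)v$. The box is compact, so $\Omega^*\ne\emptyset$. Since $F(v)=-M^Tv$, (2.3) holds with $z=v$, $y=0$ and $p=0$. Thus $v$ is stationary, while $f(v)=-v^TMv>0$. □

**Remark 5.1.** Corollary 5.1 covers problems that no method which is Fejér monotone with respect to $\Omega^*$ can solve from all starting points. Take $\Omega=\mathbb R^2_+$ and $F(u)=\frac12(0,\,u_1+u_2-1)^T$. The matrix is row sufficient, and $\Omega^*=\{(s,\max\{0,1-s\}):s\ge0\}$ is not convex. Fejér monotonicity extends to the convex hull of $\Omega^*$, so such a method cannot leave a starting point in that hull.

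The threshold $\beta_0$ need not be known.

**Corollary 5.2.** *In the setting of Theorem 5.2, assume (a). Run Algorithm II with the capped step from any $u^0\in\Omega$, beginning with $\beta=1$. Whenever*
$$\|u^k-P_\Omega[u^k-F(u^k)]\|>\beta\exp(-k/\beta^2),$$
*double $\beta$ and restart from $u^0$ with $k=0$. Then there are finitely many restarts, and the last run converges R-linearly to a solution.*

*Proof.* The left side is at most $3\delta(u^k)$. For large $\beta$, (b) and (3.3) bound this by $3C\delta(u^0)\exp(-c\gamma k/(4\beta))\le\beta\exp(-k/\beta^2)$. So the restarts cease. In the last run the residual tends to zero R-linearly. By (R), applied to the piecewise affine residual map, so does $\delta(u^k)$. By (4.2), the iterates converge R-linearly. □

### 5.3. A P-matrix problem that the first method does not solve

Let $C_l$ be the cyclic shift $(C_lx)_i=x_{i+1}$ on $\mathbb R^l$, with indices taken modulo $l$. Define
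$$B=\begin{pmatrix}C_3&-C_3\\-C_3&C_3\end{pmatrix},\qquad M_1^T=\frac1{40}I+\frac14B,\qquad M_2=10^{-6}\Big(\frac1{10}I+C_5\Big),$$
$$M=\operatorname{diag}(M_1,M_2),\qquad q=(2\cdot\mathbf 1_6,\,0),\qquad\Omega=[0,1]^6\times\mathbb R^5.\tag{5.4}$$
Then $\|M\|\le1$.

For odd $l$, the matrix $C_l$ has determinant $1$, and its nonempty proper principal minors vanish. A principal submatrix of $B$ either has two opposite rows or is similar, by a signed permutation, to a principal submatrix of $C_3$. Thus $B$ and $C_5$ have nonnegative principal minors. Adding a positive multiple of $I$ makes these minors positive. So $M$ is a P-matrix, the unique solution is $0$, and Theorem 5.1 applies.

**Theorem 5.3.** *For problem (5.4), every $\beta>0$ and every $\gamma\in(0,2)$, there are starting points arbitrarily close to $0$ from which Algorithm I does not converge to $0$. This holds for both step rules.*

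*Proof.* If one of the two blocks of $u$ is zero, it stays zero and does not affect $\alpha^*$. We may therefore use the blocks separately.

*Case 1: $\beta\le10^5$.* The normal matrix $M_2$ has the eigenvalue $\zeta=10^{-6}(0.1+\exp(4\pi\mathrm i/5))$, which satisfies
$$\operatorname{Re}\zeta<-0.7\cdot10^{-6},\qquad|\zeta|<10^{-6},\qquad\operatorname{Re}(\zeta^2)>0.\tag{5.5}$$
On the corresponding real invariant plane, identified with $\mathbb C$, the matrices $M_2$ and $M_2^T$ act as $\zeta$ and $\bar\zeta$. Each step multiplies $u$ by $1-\alpha\beta(\zeta+\beta|\zeta|^2)$, whose real part exceeds $1$. Hence $\|u^k\|$ increases from every nonzero starting point in this plane.

*Case 2: $\beta>10^5$.* We use the first block and write $u=(a,b)\in[0,1]^3\times[0,1]^3$ and $x=a-b$. Since $F_i(u)\ge7/4$ on the cube, we have $\tilde u=0$ and $e=u$. The matrix $I+\beta M_1^T$ is normal, with eigenvalues of modulus at least $\beta/40$. So $\alpha\le3200/\beta^2$. Put $h=\alpha\beta/4$ and $s=\alpha(1+\beta/40)$. Then
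$$0<h\le0.008,\qquad0<s\le0.11\,h.\tag{5.6}$$

The iteration reads
$$a_i^+=P_{[0,1]}[(1-s)a_i-hx_{i+1}],\qquad b_i^+=P_{[0,1]}[(1-s)b_i+hx_{i+1}].$$
Clipping can only shorten the increments $\mp hx_{i+1}$, so
$$x_i^+=(1-s)x_i-h\theta_ix_{i+1},\qquad\theta_i\in[0,2].\tag{5.7}$$
If $\|u\|_\infty\le1/2$, the nonnegative one of the two increments is not clipped, and we may take $\theta_i\in[1,2]$.

Call $x$ *mixed* if it has both a positive and a negative entry. A mixed vector has an index $i$ with $x_i>0\ge x_{i+1}$, and then $x_i^+>0$. In the same way $x^+$ has a negative entry. So if $x^0$ is mixed, every $x^k$ is mixed. We take $x^0$ mixed, assume $u^k\to0$, and derive a contradiction.

Let $V(x)=-(x_1x_2+x_2x_3+x_3x_1)$, so that $-\|x\|^2\le V(x)\le\frac12\|x\|^2$. We have $x_{i+1}(x_{i+1}+x_{i+2})\ge-x_{i+2}^2/4$. For $\theta_i\in[1,2]$ it follows that
$$\sum_i\theta_ix_{i+1}(x_{i+1}+x_{i+2})\ge\|x\|^2-V(x)-\tfrac14\|x\|^2\ge\tfrac14\|x\|^2.$$
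Expanding $V(x^+)$ by (5.7) and using (5.6), we get
$$V(x^+)-V(x)\ge\big[-s+\tfrac14(1-s)h-4h^2\big]\|x\|^2\ge0.1\,h\|x\|^2.$$
Thus $V(x^k)$ increases strictly from some index $k_0$ on. Its limit is $0$, so $V(x^k)<0$ for all $k\ge k_0$.

A mixed vector with a zero entry has $V>0$. After a cyclic shift and a change of sign, we may therefore assume that $x=x^{k_0}$ has the sign pattern $(+,+,-)$. By (5.7), $x_2^+\ge(1-s)x_2>0$ and $x_3^+<0$. If $x_1^+\le0$, then $|x_1^+|\le2hx_2<x_2^+$, and so
$$V(x^+)=-x_1^+x_2^+-x_3^+(x_1^++x_2^+)>0,$$
which is impossible. Hence the pattern persists for all $k\ge k_0$, and (5.7) gives
$$0<x_1^{k+1}/x_2^{k+1}\le x_1^k/x_2^k-h_k.$$
Therefore $\sum_kh_k<\infty$, and $\sum_ks_k<\infty$ by (5.6). But then $x_2^k\ge x_2^{k_0}\prod_{j\ge k_0}(1-s_j)>0$ for all $k\ge k_0$, contradicting $u^k\to0$. □

**Remark 5.2.** For the six-dimensional problem in Case 2, the mixed starting points fill three quarters of the cube by volume.

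**Remark 5.3.** The extragradient method and the nonlinear Algorithms 5.3 and 5.4 of [12], with $G=I$, also fail on (5.4). On the plane of Case 1, each of their steps multiplies $u$ by $1-\alpha\beta(\zeta-\beta\zeta^2)$ for some $\alpha,\beta>0$. By (5.5), this number has real part greater than $1$. Of the four concrete algorithms in [12], with $G=I$, only Algorithm 5.2 can be scaled so as to solve (5.4) from every starting point.

## 6. Conclusions

The two contraction methods for linear variational inequalities have the same cost per iteration, but they solve different classes of problems. For large $\beta$, the second solves all Cartesian P-matrix problems with its original step, and all solvable row sufficient problems on boxes with a capped step. The first can fail on a P-matrix problem at every scaling.

Some limits of the analysis should be noted. The necessity in Theorem 5.2 concerns the uniform estimate (b), and does not exclude slower convergence when (a) fails. We do not know whether the cap can be removed for singular matrices. The constants have not been optimized.
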